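\documentclass[10pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}[1]{[\![ #1 ]\!]}
\newcommand{\head}[1]{\par\medskip\noindent{\bf\boldmath #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf The Sample-Complexity of\\ Partially Observable Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of time-steps at which an agent is not near-optimal when it acts forever, without resets, in an unknown finite POMDP. These environments do not form a compact class, so covering arguments do not apply. We show that the sample-complexity is nevertheless finite whenever the non-zero probabilities are at least some $p>0$. No mixing, connectivity or observability is assumed. For POMDPs of fixed size the bound is polynomial in the accuracy and horizon, and logarithmic in $1/p$. For observable POMDPs it is also polynomial in the size, and depends on $p$ only through a factor $\log\log(1/p)$. This factor is necessary already with two states, so no bound in terms of size alone exists. Randomisation is also necessary: no deterministic policy has finite sample-complexity, even for fixed $p$.
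\end{abstract}

\tableofcontents

\section{Introduction}

An agent with one unbroken stream of experience can be judged by counting the time-steps at which its policy is more than $\epsilon$ worse than the best policy for the true environment. A bound on this count that holds over the whole infinite lifetime, with probability $1-\delta$, is called a sample-complexity bound \citep{Kak03}. Such bounds are classical for finite Markov decision processes (MDPs). \citet{LHS13} dropped the Markov assumption. Their algorithm MERL has finite sample-complexity on any class that is compact in the metric $\sup_{h,\pi}|V^\pi_{\nu}(h)-V^\pi_{\nu'}(h)|$, and they note that non-compact classes need not admit a bound.

This leaves the best-known non-Markov class undecided. In a partially observable MDP (POMDP), an arbitrarily small change to one parameter can reverse the agent's belief after a suitable history. So POMDPs of a fixed size are not compact. One can discretise finely enough for the first $T$ time-steps, but the resulting bound grows with $T$.

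We show that the existence of a bound depends on the smallest non-zero probability $p$ in the model, and on whether the agent may randomise. Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.
\begin{enumerate}
\item For \emph{all} POMDPs of a given size there is a stochastic policy with sample-complexity $(2H/\epsilon)^C\log(1/(p\delta))$, where $C$ depends only on the size (Theorem \ref{thm:general}).
\item For $\alpha$-observable POMDPs with $S$ states, actions $A$ and observations $O$, the sample-complexity is at most
\[
\operatorname{poly}\Big(S,|A|,|O|,H,\frac1\alpha,\frac1\epsilon\Big)\cdot\Big(\log\log\frac4p+\log\frac1\delta\Big).
\]
The same holds under a weaker multi-step condition that we call revealing (Theorem \ref{thm:revealing}).
\item No deterministic policy has finite sample-complexity, even for revealing POMDPs with ten states and $p=1/16$ (Theorem \ref{thm:det}).
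\item Every policy has sample-complexity $\Omega(\log\log(1/p))$ on revealing POMDPs with two states (Theorem \ref{thm:lower}).
\end{enumerate}
So for revealing POMDPs the dependence on $p$ is exactly $\Theta(\log\log(1/p))$. MDPs have no such dependence. For POMDPs that are not revealing we leave a gap between $\log\log(1/p)$ and $\log(1/p)$.

The upper bounds split the agent's life at a time polynomial in $1/p$. After that time, the frequencies of short words predict the future accurately after almost every history, although they need not identify the model. Before that time, a revealing POMDP needs only logarithmic memory, and $O(\log\log(1/p))$ bits per parameter describe a good predictor. The agent pays a bounded number of mistakes per bit.

\head{Related work}
\citet{SLL09} survey the MDP case. For countable classes of general environments, \citet{LH11} show that deterministic policies cannot in general be strongly asymptotically optimal. \citet{LLOH16} and \citet{CCH19} give asymptotic guarantees for stochastic policies, and we use their notion of value.

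Most theory for POMDPs is episodic. Without assumptions exponentially many episodes are needed \citep{KAL16}, and under observability polynomially many suffice \citep{JKKL20,LCSJ22,GMR22b}. There the resets keep histories short, so the difficulty studied here does not arise. Without resets, \citet{EKM05} attain near-optimal average reward in connected POMDPs, and \citet{XCGZ21} and \citet{JK26} give rates under positivity assumptions. These results do not bound the lifetime number of sub-optimal time-steps, and we know of no earlier bound of that kind for POMDPs with real parameters.

Several tools are borrowed. \citet{GMR22a} prove exponential filter stability under one-step observability. Lemma \ref{lem:forget} is a multi-step version, proved with exterior products, a device used in filtering by \citet{AZ97}. Without observability, \citet{SKLV18} show that prediction with a short memory has polynomially small average error. We need much smaller tail probabilities (Lemma \ref{lem:uniform}). Our way of combining forecasts is a form of defensive forecasting \citep{VTS05}, and the use of predictions as states is due to \citet{LSS01}. An iterated logarithm also occurs, for a different loss, in the prediction of Markov chains \citep{FOPS16}.

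\section{Notation}

\head{General}
We let $\N=\{0,1,\dots\}$, write $\ind{\cdot}$ for indicators and $\|\cdot\|$ for the maximum norm. The $e_i$ are the standard basis row vectors and $\one$ is the column of ones. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $\gamma\in[0,1)$, and $c$ is an absolute constant that may change from line to line. Ville's inequality says that a non-negative supermartingale started at $1$ reaches $1/\delta$ with probability at most $\delta$.

\head{Environments and policies}
The sets $A$ and $O$ are finite. The reward $r(o)\in[0,1]$ is part of the observation. A \emph{letter} is an element of $\Sigma:=A\times O$, and $W_m$ is the set of words of length at most $m$, including the empty word $\emptyset$. The history $h_t$ is the word formed by the first $t$ letters.

A policy gives a distribution $\pi(\cdot|h)$ on $A$ for each history. It is \emph{$\eta$-exploring} if all these probabilities are at least $\eta$. We write $\pi(w|h)$ for the product of the action probabilities along $w$ when $w$ follows $h$, and $\pi(w):=\pi(w|\emptyset)$.

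A POMDP $\mu=(M,b_0)$ with $S$ states consists of an initial distribution $b_0$ and non-negative $S\times S$ matrices $M_x$, $x\in\Sigma$. The entry $M_{(a,o)}(i,j)$ is the probability of observing $o$ and moving to $j$ when action $a$ is taken in state $i$. There are $k:=S^2|\Sigma|+S$ parameters, and \emph{$p$ always denotes a positive lower bound on the non-zero ones}. For $z\in\R^S$ and a distribution $b$ put
\[
M_{x_1\cdots x_n}:=M_{x_1}\cdots M_{x_n},\qquad z[w]:=zM_w\one,\qquad b^w:=bM_w/b[w].
\]
The history $w$ has probability $\pi(w)b_0[w]$. Given $h_t$, the hidden state $X_t$ has law $b_t:=b_0^{h_t}$. The \emph{profile} of $z$ at depth $m\ge1$ is $\Phi_m(z):=(z[w])_{w\in W_m}$. A superscript indicates the model when necessary.

A \emph{$\zeta$-perturbation} of a POMDP is a POMDP of the same size whose parameters differ from the original ones by at most $\zeta$, and are zero wherever the original ones are zero.

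\head{Revealing POMDPs}
Write $z\equiv z'$ if $z[w]=z'[w]$ for all words $w$, and let $\|z\|_*:=\min\{\|z'\|_1:z'\equiv z\}$. For $\alpha\in(0,1]$, a POMDP is \emph{$(m,\alpha)$-revealing} if
\[
\|zM_x\|_*\le\|\Phi_m(z)\|/\alpha\qquad\text{for all }z\in\R^S,\ x\in\Sigma.
\]
The condition becomes weaker as $m$ grows.

The usual $\alpha$-observable POMDPs \citep{GMR22a} have $M_{(a,o)}=T_a\operatorname{diag}(\mathbb O(\cdot,o))$ with $\|z\mathbb O\|_1\ge\alpha\|z\|_1$ whenever $z\one=0$. Then $\|z\mathbb O\|_1\ge\alpha\|z\|_1/3$ for all $z$, and applying this to $zT_a$ shows that they are $(1,\alpha/(3|O|))$-revealing.

The spans of $\{M_w\one:w\in W_m\}$ stop growing before $m=S$, so $\Phi_S(z)=0$ implies $z\equiv0$ \citep{Paz71}. Hence every POMDP is $(S,\alpha)$-revealing for some $\alpha>0$, which may be arbitrarily small. By the same fact applied to a direct sum, two $S$-state POMDPs with equal profiles at depth $2S$ agree on all words.

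\head{Sample-complexity}
Let $V^\pi_\mu(h_t):=\E[\sum_{j\ge1}\gamma^{j-1}r(o_{t+j})|h_t]$ and $V^*_\mu:=\sup_\pi V^\pi_\mu$. The expectation includes the future randomisation of $\pi$, so exploration is charged to the value. The number of \emph{mistakes} is
\[
L:=\sum_{t\ge0}\ind{V^*_\mu(h_t)-V^\pi_\mu(h_t)>\epsilon}.
\]
A policy has sample-complexity $\Lambda$ on a class if $\P\{L>\Lambda\}\le\delta$ for every $\mu$ in the class.

\section{Forecasting}

Both learning algorithms rest on a forecaster for the true profile $y_t:=\Phi_m(b_t)$. Fix $S$, a depth $m$, an accuracy $\rho\in(0,1]$ and an $\eta$-exploring policy $\pi$. The forecast $g_t$ is \emph{inaccurate} if $\|g_t-y_t\|>3\rho$. It will use only $h_t$ and earlier action probabilities, so $\pi(\cdot|h_t)$ may itself be defined from $g_t$.

Call a constant \emph{moderate} if it depends only on $S,|A|,|O|,m$ and is at most $2^{(k+m)^c}$. We keep track of this because the revealing case pays only for the logarithms of these constants. Let $K$ be the moderate constant of Lemma \ref{lem:algebra} in the appendix, and let $R:=6/(p\eta\rho)$.

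The forecaster learns from the statistics
\[
Z_t(u):=\ind{h_{t+|u|}=h_tu}/\pi(u|h_t)\in[0,\eta^{-|u|}],
\]
which satisfy $\E[Z_t(u)|h_t]=b_t[u]$. Below, any forecast that is undefined is set to zero.

\head{The late forecast}
At time $t$ let $\ell_t:=\lfloor t^{1/(18K)}\rfloor$ and $I_t:=\N\cap[t/4,t/2]$. Let $\bar Z$ be the average of the vectors $(Z_i(u))_{u\in W_{2S}}$ over $i\in I_t$. Among the $S$-state POMDPs with no parameter in $(0,1/\ell_t)$, choose $(\hat M,\hat b)$ to minimise $\|\Phi^{\hat M}_{2S}(\hat b)-\bar Z\|$. The late forecast is $\Phi_m(\hat b^w)$, computed in $\hat M$, where $w$ consists of the last $\ell_t$ letters.

\head{Experts}
An expert is a tuple $(j,\ell,n_1,\dots,n_k)\in\N^{k+2}$. Its prior weight is the product of $1/((n+1)(n+2))$ over its entries $n$, so the weights sum to one. The tuple encodes arrays $(\tilde M,\tilde b)$, not necessarily normalised. Their $i$th parameter is zero if $n_i=0$ and otherwise equals
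\[
\exp\Big(-\frac{(n_i-1)\rho}{6(\ell+m+1)}\Big).
\]
At times $t\le2^j$ the expert's forecast for $u\in W_m$ is $\min\{1,z\tilde M_{wu}\one/z\tilde M_w\one\}$. Here $w$ consists of the last $\min\{t,\ell\}$ letters, and $z$ is $\tilde b$ if $t\le\ell$ and uniform otherwise. After time $2^j$ the expert reports the late forecast.

\head{Combining the experts}
No expert need be exactly right, and small errors repeated forever would overwhelm a likelihood-based weight. We therefore ignore disagreements below $\rho$ by using $\varphi(x):=\operatorname{sign}(x)\max\{|x|-\rho,0\}$. One copy of Algorithm 1 is run for each $u\in W_m$ and each residue of $t$ modulo $m$.

\begin{algorithm}[H]
\caption{Forecaster for the word $u$ and the residue $i$}
\begin{algorithmic}[1]
\STATE $\lambda:=\eta^{2m}/4$ and $\omega_f:=$ the prior weight of expert $f$
\FOR{$t=i,\ i+m,\ i+2m,\dots$}
\STATE Receive the forecast $f_t(u)$ of every expert $f$
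\STATE Output $g_t(u)\in[0,1]$ such that $\sum_f\omega_f\,\varphi(f_t(u)-g_t(u))=0$
\STATE At time $t+m$ multiply each $\omega_f$ by $1+\lambda\,\varphi(f_t(u)-g_t(u))\,(Z_t(u)-g_t(u))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 has a solution by the intermediate value theorem. It ensures that the weights, which stay positive, always sum to one.

\head{Analysis}
Define
\[
\Gamma:=\min\Big\{(k+m)^c\Big(\log\log\frac4p+\log\frac1{\alpha\eta\rho\delta}\Big),\ \ 2^{(k+m)^c}\log\frac1{p\eta\rho\delta}\Big\},
\]
where the first entry is present only if $\mu$ is $(m,\alpha)$-revealing.

\begin{theorem}\label{thm:forecast}
For every $S$-state POMDP and every $\eta$-exploring policy, with probability at least $1-\delta$ the total number of inaccurate forecasts is at most
$\beta:=8m|W_m|\,\eta^{-2m}\rho^{-2}\,\Gamma$.
\end{theorem}

The proof uses three lemmas.

\begin{lemma}\label{lem:late}
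There is a moderate $K_2$ such that for each $t\ge R^{K_2}$ the late forecast is within $\rho$ of $y_t$ with probability at least $1-t^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:expert}
Some expert of prior weight at least $e^{-\Gamma}$ is, with probability at least $1-2\delta$, within $\rho$ of $y_t$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:combine}
Fix an expert $f$ of prior weight $\omega$ and a copy of Algorithm 1. With probability at least $1-\delta$, before the first time that $\|f_t-y_t\|>\rho$ the copy has at most $8\eta^{-2m}\rho^{-2}\log(1/(\omega\delta))$ rounds with $|g_t(u)-y_t(u)|>3\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:forecast}]
Apply Lemma \ref{lem:expert} with $\delta/3$, and Lemma \ref{lem:combine} with $\delta/(3m|W_m|)$ to each of the $m|W_m|$ copies. Take a union bound and enlarge $c$.
\end{proof}

The first two lemmas require that predictions forget the distant past. We measure this by
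\[
F(\ell,\sigma):=\sup_{\pi,b,b'}\sum_{|w|=\ell}\pi(w)\sqrt{b[w]\,b'[w]}\ \ind{\|\Phi_m(b^w)-\Phi_m(b'^w)\|>\sigma},
\]
where the supremum is over $\eta$-exploring policies and pairs of distributions. By the Cauchy--Schwarz inequality, $\sum_{|w|=n}\pi(w)\sqrt{b[w]b'[w]}\le1$. Splitting off a prefix then shows that $F$ is non-increasing in $\ell$. If $b'\ge\tau b$ entrywise and a word $w$ of length $\ell$ is generated from $b$, then
\begin{equation}\label{eq:use}
\P\{\|\Phi_m(b^w)-\Phi_m(b'^w)\|>\sigma\}\le F(\ell,\sigma)/\sqrt\tau .
\end{equation}
Lemmas \ref{lem:forget} and \ref{lem:uniform} in the appendix bound $F$.

\begin{proof}[Proof of Lemma \ref{lem:late}]
Write $\ell=\ell_t$, $I=I_t$, $s=t-\ell$ and $q=(p\eta)^S$. Let $\G_i$ be generated by $h_i$ and $X_0,\dots,X_i$. Take $K_2$ so large that $t/2+2S\le s$ and
\[
\ell\ge\max\{R^{K_1},\ 4S/q,\ m+1,\ 7/\rho\},
\]
with $K_1$ from Lemma \ref{lem:uniform}. Let $\bar b$ be the empirical distribution of $(X_i)_{i\in I}$.

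\emph{Step 1: $\bar b$ has no small positive entries.}
Draw an edge $i\to j$ if $M_x(i,j)>0$ for some $x$. Given the past, each edge out of the current state is taken with probability at least $p\eta$. So any reachable state is visited within $S-1$ steps with probability at least $q$.

Hence the chain is in a closed communicating class at the start of $I$, except with probability $\exp(-q\lfloor t/(4S)\rfloor)$. Cut $I$ into blocks of $S$ consecutive times. Each block visits a given state of that class with conditional probability at least $q$. By Chernoff's bound, $\bar b\ge q/(4S)\ge1/\ell$ on the whole class, except with probability $S\exp(-q\lfloor|I|/S\rfloor/8)$. Outside the class $\bar b$ is zero. On these events $(M,\bar b)$ is a candidate in the definition of the late forecast, and $\bar b(X_s)\ge1/\ell$.

\emph{Step 2: short words.}
For $u\in W_{2S}$ we have $\E[Z_i(u)|\G_i]=e_{X_i}[u]$, and $Z_i(u)$ is $\G_{i+2S}$-measurable. Azuma's inequality on each residue class modulo $2S$ gives $\|\bar Z-\Phi_{2S}(\bar b)\|\le t^{-1/3}$, except with probability
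\[
4S|W_{2S}|\exp\big(-t^{1/3}\eta^{4S}/(200S^2)\big).
\]
By minimality, the depth-$2S$ profiles of $(\hat M,\hat b)$ and $(M,\bar b)$ then differ by at most $2t^{-1/3}\le(\ell^{-4}/2)^K$.

\emph{Step 3: long words.}
By Lemma \ref{lem:algebra}(a) these two POMDPs have $\ell^{-4}$-perturbations that agree on all words. Their non-zero parameters are at least $1/\ell$, so the perturbations change the logarithm of each by at most $2\ell^{-3}$. The probability of a word of length at most $\ell+m$ is a sum of products of at most $2\ell$ parameters. Therefore $(\hat M,\hat b)$ and $(M,\bar b)$ agree up to a factor $\exp(8\ell^{-2})$ on \emph{every} such word, however rare. The last $\ell$ letters $w$ have $\bar b[w]>0$ because $\bar b(X_s)>0$. So the late forecast is within $16\ell^{-2}\le\rho/3$ of $\Phi_m(\bar b^w)$.

\emph{Step 4: forgetting.}
Condition on $\G_s$, which determines $\bar b$ and $b_s$. The word $w$ is generated from $e_{X_s}$. Put $F=F(\ell,\rho/3)$. When $\bar b(X_s)\ge1/\ell$, (\ref{eq:use}) shows that $\Phi_m(\bar b^w)$ is within $\rho/3$ of $\Phi_m(e_{X_s}^w)$ except with probability $\sqrt\ell F$. The same holds for $y_t=\Phi_m(b_s^w)$ except with probability $F/\sqrt{b_s(X_s)}$, whose expectation is at most $\sqrt SF$. Lemma \ref{lem:uniform} gives $F\le\exp(-\ell^{1/K_1})$.

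For large moderate $K_2$, the failure probabilities in Steps 1 and 2 are each at most $\exp(-t^{1/4})$. For moderate $K'$ we have $t^{1/K'}\ge K'\log t$ once $\log t\ge2K'^3$. So a moderate $K_2$ makes the total failure probability at most $t^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expert}]
Let $T=2^j$ be the least power of two with $T\ge R^{K_2}/\delta$. By Lemma \ref{lem:late}, all late forecasts after time $T$ are within $\rho$ except with probability $\delta$.

Given $\ell$, choose $n_i=0$ for the zero parameters of $\mu$. For the others choose
\[
n_i\le2+6(\ell+m+1)\rho^{-1}\log(1/p)
\]
so that the logarithm of the parameter is matched to within $\rho/(6(\ell+m+1))$. Words of length at most $\ell+m$ then have the right weight up to a factor $e^{\rho/6}$. So at a time $t\le T$ the forecast is within $\rho/3$ of $y_t$ if $t\le\ell$. Otherwise it is within $\rho/3$ of $\Phi_m(z^w)$, where $z$ is uniform.

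One choice is $\ell=T$, for which nothing more is needed. If $\mu$ is $(m,\alpha)$-revealing we may instead take $\ell=N\lceil\log_2(3S^3T/(\rho\delta))\rceil$, with $N$ from Lemma \ref{lem:forget}. Since $z\ge b_{t-\ell}/S$, that lemma and (\ref{eq:use}) show that $\Phi_m(z^w)$ is within $\rho/3$ of $y_t$ for all $\ell<t\le T$, except with probability $\delta$.

An expert with largest entry $n$ has weight at least $(n+2)^{-2(k+2)}$. The two choices of $\ell$ give the two entries of $\Gamma$. In the revealing case $T$ enters only through $\log\log T$, and $\log K_2\le(k+m)^c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:combine}]
Consider a round with $\|f_t-y_t\|\le\rho$. Drop $t$ and $u$ from the notation and put $v=\varphi(f-g)$. If $v\ne0$, then $y-g$ has the sign of $v$ and $|y-g|\ge|v|$. The weight of $f$ is multiplied by $1+x$, where $x=\lambda v(Z-g)$ satisfies
\[
|x|\le1/4,\qquad \E[x|h_t]\ge\lambda v^2,\qquad x^2\le\lambda v^2/4 .
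\]
From $1/(1+x)\le1-x+2x^2$ we get $\E[1/(1+x)|h_t]\le e^{-\lambda v^2/2}$. So $(\omega/\omega_f)\exp(\lambda\sum v^2/2)$, stopped when $f$ first errs by more than $\rho$, is a supermartingale. As $\omega_f\le1$, Ville's inequality gives $\sum v^2\le(2/\lambda)\log(1/(\omega\delta))$ with probability $1-\delta$. Finally, $|g-y|>3\rho$ implies $|v|>\rho$.
\end{proof}

\section{General Case}

To \emph{play} an action $a$ will mean taking every other action with probability $\eta$, and $a$ with the remaining probability. For arbitrary POMDPs it is enough to plan in any model that explains the current forecast. The depth of the forecast does not depend on the horizon.

\begin{algorithm}[H]
\caption{Arbitrary POMDPs}
\begin{algorithmic}[1]
\STATE {\bf Inputs:} $S$, $\epsilon$, $\gamma$
\STATE $m:=2S$, $\eta:=\epsilon/(4|A|H^2)$, $\zeta:=\epsilon/(32kH^3)$, $\rho:=(\zeta/2)^K/6$
\FOR{$t=0,1,\dots$}
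\STATE Choose an $S$-state POMDP $(M',b')$ minimising $\|\Phi^{M'}_m(b')-g_t\|$
\STATE Play the first action of an optimal policy for $(M',b')$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
There is a constant $C=C(S,|A|,|O|)$ such that in every $S$-state POMDP, with probability at least $1-\delta$, Algorithm 2 satisfies
\[
L\le(2H/\epsilon)^C\log\frac1{p\delta}.
\]
If the POMDP is $(2S,\alpha)$-revealing, then $\log\frac1{p\delta}$ may be replaced by $\log\log\frac4p+\log\frac1{\alpha\delta}$. The algorithm does not know $p$, $\alpha$ or $\delta$.
\end{theorem}

\begin{proof}
Suppose $g_t$ is accurate. Then the profiles of $(M',b')$ and $(M,b_t)$ differ by at most $6\rho$. By Lemma \ref{lem:algebra}(a) the two POMDPs have $\zeta$-perturbations that agree on all words, and hence on the value of every policy.

A $\zeta$-perturbation moves the initial law and each one-step kernel by at most $k\zeta$ in $\ell_1$. It therefore changes values by at most $2k\zeta H^2$. So values in $(M',b')$ and $(M,b_t)$ differ by at most $4k\zeta H^2$, and the chosen action $a$ has
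\[
V^*_\mu(h_t)-Q^*_\mu(h_t,a)\le8k\zeta H^2=\epsilon/(4H),
\]
where $Q^*_\mu$ is the optimal action value. Exploration adds at most $|A|\eta H=\epsilon/(4H)$ to the expected gap. At inaccurate times the gap is at most $H$.

The difference $V^*_\mu-V^\pi_\mu$ is the expected discounted sum of future gaps. Hence
\[
V^*_\mu(h_t)-V^\pi_\mu(h_t)\le\epsilon/2+HG_t,\qquad
G_t:=\E\Big[\sum_{j\ge0}\gamma^j\ind{g_{t+j}\text{ is inaccurate}}\,\Big|\,h_t\Big].
\]
Thus $L\le(2H/\epsilon)\sum_tG_t$. Apply Theorem \ref{thm:forecast} and Lemma \ref{lem:count}, each with $\delta/2$.
\end{proof}

\section{Revealing Case}

The exponent in Theorem \ref{thm:general} is large because Algorithm 2 extrapolates from a single forecast. For revealing POMDPs we replace this step by optimism, and the bound becomes polynomial in the size of the model.

\head{Values of signed vectors}
For a model $\nu$ with matrices $M$ and for $z\in\R^S$, let $V_\nu(z):=\sup_\sigma zv^\sigma$. Here $\sigma$ ranges over deterministic policies, and $v^\sigma\in[0,H]^S$ lists the values of $\sigma$ from each state. The function $V_\nu$ is positively homogeneous, and $V_\mu(b_t)=V^*_\mu(h_t)$. Continuations after different observations can be chosen independently, so
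\begin{equation}\label{eq:bellman}
V_\nu(z)=\max_a\sum_o\big(r(o)\,z[(a,o)]+\gamma V_\nu(zM_{(a,o)})\big).
\end{equation}
The number $zv^\sigma$ depends only on the $\equiv$-class of $z$. If $\sigma$ starts with $a$, then $|zv^\sigma|\le H\sum_o\|zM_{(a,o)}\|_*$. For $(m,\alpha)$-revealing $\nu$ it follows that
\begin{equation}\label{eq:lip}
|V_\nu(z)-V_\nu(z')|\le\kappa\|\Phi^\nu_m(z-z')\|,\qquad\kappa:=H|O|/\alpha .
\end{equation}

\head{Plausible models}
We forecast at depth $m+1$, so in this section $y_t=\Phi_{m+1}(b_t)$. With $D:=|W_{m+1}|$ set
\[
\eta:=\frac{\epsilon}{40|A|\kappa H},\qquad \rho':=\frac{\epsilon}{56D\kappa H},\qquad\rho:=(\rho'/5)^2 .
\]
Let $\beta$ be the bound of Theorem \ref{thm:forecast} for this depth and for $\delta/2$, rounded up.

Let $d_\nu(g):=\min_{z\in\R^S}\|\Phi^\nu_{m+1}(z)-g\|$, and let $z_\nu(g)$ be a minimiser. Allowing signed $z$ makes $d_\nu$ the distance to a subspace. The algorithm keeps a list of forecasts. An $(m,\alpha)$-revealing $S$-state model $\nu$ is \emph{plausible} if at most $\beta$ entries $g$ of the list have $d_\nu(g)>3\rho$.

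\begin{algorithm}[H]
\caption{Revealing POMDPs}
\begin{algorithmic}[1]
\STATE {\bf Inputs:} $S$, $m$, $\alpha$, $p$, $\epsilon$, $\delta$, $\gamma$. The list starts empty.
\FOR{$t=0,1,\dots$}
\IF{some plausible $\nu$ has $d_\nu(g_t)>\rho'$}
\STATE Append $g_t$ to the list and play any action
\ELSE
\STATE Choose a plausible $\nu$ maximising $V_\nu(z_\nu(g_t))$ to within $\rho'$
\STATE Play a maximiser in (\ref{eq:bellman}) for $z=z_\nu(g_t)$, or any action if no model is plausible
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:revealing}
On the $(m,\alpha)$-revealing $S$-state POMDPs whose non-zero parameters are at least $p$, Algorithm 3 has sample-complexity
\[
\Big(\frac{kH}{\alpha\epsilon}\Big)^{cm}\Big(\log\log\frac4p+\log\frac1\delta\Big),
\]
where $k=S^2|A||O|+S$ and $c$ is an absolute constant.
\end{theorem}

Call time $t$ \emph{good} if $g_t$ is accurate, $\mu$ is plausible and nothing is appended. Otherwise call it \emph{bad}. Now let $G_t:=\E[\sum_{j\ge0}\gamma^j\ind{t+j\text{ is bad}}|h_t]$.

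\begin{lemma}\label{lem:list}
The list never has more than $(\beta+1)/\rho$ entries.
\end{lemma}

\begin{lemma}\label{lem:optimism}
For all $t$ we have $V^*_\mu(h_t)-V^\pi_\mu(h_t)\le\epsilon/2+3\kappa G_t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:revealing}]
With probability $1-\delta/2$ at most $\beta$ forecasts are inaccurate. In that case $\mu$ is always plausible, and by Lemma \ref{lem:list} there are at most $\beta+(\beta+1)/\rho$ bad times. Lemma \ref{lem:optimism} gives $L\le(6\kappa/\epsilon)\sum_tG_t$. Apply Lemma \ref{lem:count} with $\delta/2$ and substitute the constants.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
When $g$ is appended, some plausible $\nu$ has $d_\nu(g)>\rho'$. By duality there is a vector $u$ with $\|u\|_1\le1$, with $u\cdot g>\rho'$, and with $|u\cdot g'|\le d_\nu(g')$ for all $g'$. So $|u\cdot g'|\le3\rho$ for all but $\beta$ earlier entries. Colour the entries in order with $\beta+1$ colours, giving each a colour different from those of its exceptions.

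Within one colour the usual determinant argument applies. Suppose $g^1,\dots,g^n$ share a colour, where $n=\lceil1/\rho\rceil$, and let $u^1,\dots,u^n$ be their dual vectors. Put $\Lambda_j=\rho^2\mathrm{Id}+\sum_{i<j}g^i(g^i)^\top$. Then
\[
(u^j)^\top\Lambda_ju^j\le\rho^2+9\rho^2(n-1)\le10\rho,\qquad (u^j\cdot g^j)^2>25\rho .
\]
By Cauchy--Schwarz, $(g^j)^\top\Lambda_j^{-1}g^j\ge1$, so $\det\Lambda_{j+1}\ge2\det\Lambda_j$. Bounding the determinant by the trace gives $\det\Lambda_{n+1}\le(3/\rho)^D$. Hence $2^{1/\rho}\le(3/\rho^3)^D$, which is false because $1/\rho\ge(280D)^2$. So each colour has at most $1/\rho$ entries.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:optimism}]
At good times let $U_t$ be the supremum of $V_\nu(z_\nu(g_t))$ over plausible $\nu$. At bad times let $U_t=\kappa$. At a good time every plausible $\nu$ satisfies
\begin{equation}\label{eq:fit}
\|\Phi^\nu_{m+1}(z_\nu(g_t))-y_t\|\le\rho'+3\rho\le2\rho' .
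\end{equation}
By (\ref{eq:lip}) and $H\le\kappa$ we have, at all times, $|U_t|\le2\kappa$ and $V^*_\mu(h_t)\le U_t+2\kappa\rho'$.

Let $t$ be good. Let $\nu$, $z$ and $a$ be the choices of the algorithm, and write $M^\nu$ for the matrices of $\nu$. Fix a letter $x=(a,o)$ and put $q=y_t(x)$. On the history $h_tx$ we have $y_t(xu)=q\,y_{t+1}(u)$ for all $u\in W_m$.

If $q>0$ and this history is good, then $\nu$ is still plausible. Applying (\ref{eq:fit}) at both times gives $\|\Phi^\nu_m(zM^\nu_x-q\,z_\nu(g_{t+1}))\|\le4\rho'$. Otherwise we use $\|\Phi^\nu_m(zM^\nu_x)\|\le q+2\rho'$. In both cases (\ref{eq:lip}) yields
\[
V_\nu(zM^\nu_x)\le q\,U_{t+1}+4\kappa\rho' .
\]
Also $z[x]\le q+2\rho'$. Substituting into (\ref{eq:bellman}),
\[
U_t\le\E[r(o_{t+1})+\gamma U_{t+1}|h_t,a]+7|O|\kappa\rho' .
\]
Exploration changes the expectation by at most $5\kappa|A|\eta$. Put $\xi:=7|O|\kappa\rho'+5\kappa|A|\eta\le\epsilon/(4H)$. Then at every time
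\[
U_t\le\E[r(o_{t+1})+\gamma U_{t+1}|h_t]+\xi+3\kappa\ind{t\text{ is bad}} .
\]
Iterating gives $U_t\le V^\pi_\mu(h_t)+H\xi+3\kappa G_t$. The claim follows since $2\kappa\rho'\le\xi$.
\end{proof}

\section{Deterministic Policies}

MERL is deterministic, while the policies above are not. This difference cannot be avoided.

\begin{theorem}\label{thm:det}
Let $\epsilon\le1/16$ and $\delta<1/2$. There is a class of $(1,1/10)$-revealing POMDPs with ten states, two actions and $p=1/16$ such that every deterministic policy has $\P\{L=\infty\}>\delta$ in some member.
\end{theorem}

By the theorem of \citet{LHS13} on compact classes, this class is not compact. Yet Theorem \ref{thm:revealing} gives it finite sample-complexity. The construction uses the amplification gadget of \citet{Fre81}.

\begin{proof}
A state consists of a sign $\sigma\in\{+,-\}$ and a position, which is one of \emph{idle, left, right, yes, no}. A \emph{restart} draws a uniform sign and sets the position to idle. The process begins with a restart.

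The \emph{risky} action displays the state, pays $1$ in $(+,\text{yes})$ and $(-,\text{no})$, pays $0$ elsewhere, and then restarts. The \emph{safe} action pays $3/4$ and displays an independent uniform symbol from $\{\mathsf a,\mathsf b,\mathsf c,\mathsf r\}$. The symbol acts as follows, with unmentioned positions unchanged.
\begin{itemize}
\item[$\mathsf a$:] left stays with probability $\theta_\sigma$ and otherwise becomes idle.
\item[$\mathsf b$:] right stays with probability $1/2$ and otherwise becomes idle.
\item[$\mathsf c$:] left becomes yes, right becomes no, and idle becomes left or right with equal probability.
\item[$\mathsf r$:] restart.
\end{itemize}
Here $\theta_-=1/2$, and $\theta_+=\theta\in[1/2,3/4]$ indexes the class.

If $\theta=1/2$, then given any history the sign is uniform and independent of the position. The risky action then has mean reward at most $1/2$, so a deterministic policy makes a mistake whenever it takes that action.

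Suppose $\P\{L=\infty\}\le\delta$ for $\theta=1/2$. Then for some $t_0$, the event $B$ that no risky action follows time $t_0$ has probability greater than $1/2$. The law of $h_{t_0}$ is continuous in $\theta$, and $\P(B|h_{t_0})$ does not depend on $\theta$. So $\P(B)>1/2$ also for some $\theta>1/2$, which we now fix.

Consider the symbols $\mathsf r(\mathsf c\,\mathsf a^n\mathsf b^{n-5})^j\mathsf c$. As $j\to\infty$ the position after them is yes or no with probability tending to one, and the odds are $(2\theta_\sigma)^n:32$. For suitable $n$ and $j$ the risky action then has mean reward at least $15/16$, so $V^*_\mu\ge3H/4+3/16$.

Almost surely on $B$ this string occurs infinitely often. By L\'evy's zero--one law, $\P(B|h_t)\to1$ almost surely on $B$, and so $V^\pi_\mu(h_t)\to3H/4$. Hence $L=\infty$ almost surely on $B$.
\end{proof}

\section{Lower Bound}

The iterated logarithm comes from a coin that may get stuck. A long run of ones is evidence that it has stuck, and the length at which the evidence becomes convincing is about $\log_2(1/q)$, where $q$ is the unknown sticking probability. This length can take about $\log(1/p)$ values, and the agent pays the logarithm of that number.

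\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/16$, $\delta\le1/8$ and $p\le1/4$. On the $(1,1/7)$-revealing POMDPs with two states, two actions and non-zero parameters at least $p$, every policy has sample-complexity at least
\[
\tfrac12\log_2\log_2(1/p)-6 .
\]
In particular, no policy has finite sample-complexity on all two-state POMDPs.
\end{theorem}

\begin{proof}
For $q\in[0,1/4]$ the environment $\mu_q$ starts in the state \emph{fair}. At each step it moves with probability $q$ to the absorbing state \emph{stuck}. It then displays a bit, which is uniform in the fair state and $1$ in the stuck state. The safe action pays $3/4$ and the risky action pays the bit. The profile $\Phi_1(z)$ contains $z_{\rm fair}+z_{\rm stuck}$ and $z_{\rm fair}(1-q)/2$, so $\|z\|_1\le7\|\Phi_1(z)\|$.

Actions affect neither the state nor the information received. So $V^*_\mu-V^\pi_\mu$ is at least the expected loss of the next action. Call $t$ an \emph{alarm} if $\pi(\text{risky}|h_t)>1/2$. In $\mu_0$ every alarm is a mistake.

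If $h_t$ ends with a run of exactly $n$ ones, then
\begin{equation}\label{eq:lr}
\frac{\P_q(h_t)}{\P_0(h_t)}=(1-q)^t+\sum_{i=1}^nq(1-q)^{t-i}2^i\le1+q2^{n+1}.
\end{equation}
For $n\ge1$ the posterior odds of being stuck are at least $q2^n$. Let $q=2^{-j}$ and $n\ge j+3$. Then the next bit is $1$ with probability at least $17/18$. Failing to raise an alarm loses at least $7/72>\epsilon$, which is a mistake in $\mu_q$.

Suppose the sample-complexity is the integer $\Lambda$, and put $J=\log_2(1/p)$. We may assume $J\ge12$ and $\Lambda\le J/2$, as otherwise the bound holds. Fix an integer $j\in[J/2,J]$ and let $q=2^{-j}$. Let $B_j$ be the event that one of the first $\Lambda+1$ alarms occurs at a time in $(2^{j-3},2^{j+3}]$, with a current run of length at most $j+3+\Lambda$.

Let $\tau$ be the step at which the coin sticks. Given $\tau$, the history $h_{\tau-1}$ has the same law as in $\mu_0$. Under $\mu_q$ the following statements therefore fail with probability at most $1/8+e^{-4}$, $\delta$, $2^{-j}$ and $\delta$ respectively.
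\begin{enumerate}
\item $2^{j-3}<\tau\le2^{j+2}$.
\item There are at most $\Lambda$ alarms before time $\tau$.
\item The run at time $\tau-1$ is shorter than $j$.
\item There are at most $\Lambda$ mistakes.
\end{enumerate}
When all four hold, an alarm occurs at one of the $\Lambda+1$ times after $\tau$ with run length in $[j+3,j+3+\Lambda]$. The first alarm from time $\tau$ onwards then witnesses $B_j$. So $\P_q(B_j)\ge1/2$. Applying (\ref{eq:lr}) at the first witnessing time gives $\P_0(B_j)\ge2^{-\Lambda-6}$.

At least $J/24$ multiples of six lie in $[J/2,J]$. Their time intervals are disjoint, so at most $\Lambda+1$ of the corresponding events $B_j$ occur together. Hence $(J/24)\,2^{-\Lambda-6}\le\Lambda+1\le2^\Lambda$, which gives the result.
\end{proof}

\section{Conclusions}

\head{Summary}
Finite POMDPs have no sample-complexity bound in terms of size alone. They have one as soon as the non-zero probabilities are bounded below and the agent may randomise. For revealing POMDPs the bound is polynomial, with an optimal factor of $\log\log(1/p)$. This is an improvement even on finite subclasses. If the parameters have $n$ binary digits, the bound for MERL is exponential in $n$, while Theorem \ref{thm:revealing} is logarithmic in $n$.

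\head{Running time}
The results are statistical. The algorithms search over POMDPs, plan in them and keep infinitely many weights, and we make no claim of efficiency.

\head{Future work}
We have not determined whether $\log\log(1/p)$ is attainable uniformly over POMDPs that are not revealing. The obstacle is that nearly equivalent states can keep a memory for a time polynomial in $1/p$. The exponents in both upper bounds have not been optimised.

\appendix
\section{Technical Results}

We use two results from real algebraic geometry. Both concern sets described by integer polynomials in $n$ variables, of degree at most $d\ge2$ and bit-size at most $\tau$.
\begin{itemize}
\item A formula with a bounded number of quantifier blocks has a quantifier-free equivalent of degree $d^{n^{O(1)}}$ and bit-size $\tau d^{n^{O(1)}}$ \citep[Theorem 14.16]{BPR06}.
\item Let a compact set $X$ and the graphs of continuous $f,g:X\to\R$ have such descriptions without quantifiers, and suppose $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^{N_0}\le C_0|f|$ on $X$, where $N_0=(8d)^{2(n+7)}$ and $\log_2C_0\le\tau d^{O(n^2)}$. This is the effective \L ojasiewicz inequality \citep[Theorem 1]{BM22}.
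\end{itemize}
Let $\Psi(M)$ be the matrix with rows $\Phi_S(e_1),\dots,\Phi_S(e_S)$.

\begin{lemma}\label{lem:algebra}
There is an integer $K\le2^{k^c}$ such that the following hold for all $\zeta\in(0,1]$.
\begin{enumerate}
\item[(a)] Two $S$-state POMDPs whose depth-$2S$ profiles differ by at most $(\zeta/2)^K$ have $\zeta$-perturbations that agree on all words.
\item[(b)] If the $(r+1)$th singular value of $\Psi(M)$ is at most $(\zeta/2)^K$, then $M$ has a $\zeta$-perturbation $M'$ with $\operatorname{rank}\Psi(M')\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The parameters range over a product of simplices. Let $X$ be the smallest face containing the given point. In (a) let $f$ be the sum of squared differences of the two profiles. In (b) let $f$ be the sum of squares of the minors of order $r+1$, which is at most $2^S\sigma_1^{2S}\sigma_{r+1}^2$ for the singular values $\sigma_i$. In both cases $f\le2^{k^c}(\zeta/2)^K$ at the given point, and we need a zero of $f$ in $X$ within distance $\zeta$.

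Let $g$ be the Euclidean distance to $X\cap f^{-1}(0)$, or $g=1$ if this set is empty. The degree and bit-size of $f$ are polynomial in $k$. After quantifier elimination, the graph of $g$ has degree and bit-size at most $2^{k^c}$. So $g^{N_0}\le C_0f$ on $X$, with $N_0$ and $\log_2C_0$ at most $2^{k^c}$. Any $K>N_0+\log_2C_0+k^c$ gives $g<\zeta$ at the given point, which also rules out the empty case.
\end{proof}

\begin{lemma}\label{lem:forget}
Let the POMDP be $(j,\alpha)$-revealing and let $N:=j\lceil32S^8|O|^2\alpha^{-2}\eta^{-2j}\rceil$. Then for every depth $m$,
\[
F(\ell,\sigma)\le S^2\sigma^{-1/2}\,2^{-\lfloor\ell/N\rfloor}.
\]
\end{lemma}

\begin{proof}
For $z,z'\in\R^S$ define an array indexed by pairs of words,
\[
(z\wedge z')(u,v):=z[u]\,z'[v]-z[v]\,z'[u].
\]
It is bilinear and alternating, and depends only on the $\equiv$-classes of $z$ and $z'$. For $Y$ in the span of these arrays let $Y^w(u,v):=Y(wu,wv)$, so that $(z\wedge z')^w=zM_w\wedge z'M_w$. Define
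\[
\psi(Y):=\inf\Big\{\sum_{i,i'}|a_{ii'}|^{1/2}:\ Y=\sum_{i,i'}a_{ii'}\,e_i\wedge e_{i'}\Big\}.
\]
This function is subadditive and satisfies $\psi(aY)=|a|^{1/2}\psi(Y)$. Moreover,
\begin{equation}\label{eq:psi}
\sup_{u,v}|Y(u,v)|^{1/2}\le\psi(Y),\qquad\psi(z\wedge z')\le S\sqrt{\|z\|_*\|z'\|_*}.
\end{equation}
Let $\phi(n)$ be the supremum of $\sum_{|w|=n}\pi(w)\psi((e_i\wedge e_{i'})^w)$ over $i$, $i'$ and $\eta$-exploring $\pi$. Subadditivity gives
\[
\sum_{|w|=n}\pi(w)\psi(Y^w)\le\phi(n)\psi(Y),
\]
so $\phi$ is submultiplicative. Also $\phi\le S$ by (\ref{eq:psi}). We show that $\phi(N)\le1/2$.

For distributions $b,b'$ and a letter $x$ we have $(b\wedge b')^x=bM_x\wedge(b'-b)M_x$. The revealing condition and (\ref{eq:psi}) give
\begin{equation}\label{eq:step}
\sum_x\pi(x)\,\psi((b\wedge b')^x)\le S\sqrt{|O|\,\|\Phi_j(b-b')\|/\alpha}.
\end{equation}
Fix $\pi,i,i'$ and put
\[
B(w)=\pi(w)\sqrt{e_i[w]e_{i'}[w]},\qquad B_n=\sum_{|w|=n}B(w)\le1 .
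\]
When $B(w)>0$ let $\Delta_w=\|\Phi_j(e_i^w-e_{i'}^w)\|$. Words with $B(w)=0$ contribute nothing below. After $w$, the two laws of the next $j$ letters have total variation distance at least $\eta^j\Delta_w$. Their Bhattacharyya coefficient is thus at most $1-\eta^{2j}\Delta_w^2/2$, and
\[
B_{n+j}\le B_n-\tfrac12\eta^{2j}\sum_{|w|=n}B(w)\Delta_w^2 .
\]
Hence some $n<N$ has $\sum_{|w|=n}B(w)\Delta_w^2\le2j\eta^{-2j}/N$. Apply (\ref{eq:step}) to letter $n+1$, use Jensen's inequality, and use $\phi\le S$ for the remaining letters. This gives
\[
\sum_{|w|=N}\pi(w)\psi((e_i\wedge e_{i'})^w)\le S^2\sqrt{|O|/\alpha}\,\big(2j\eta^{-2j}/N\big)^{1/4}\le\tfrac12 .
\]
So $\phi(\ell)\le S2^{-\lfloor\ell/N\rfloor}$. Taking $v=\emptyset$ in (\ref{eq:psi}), we obtain for all distributions $b,b'$
\[
\sum_{|w|=\ell}\pi(w)\sqrt{b[w]b'[w]}\,\|\Phi_m(b^w)-\Phi_m(b'^w)\|^{1/2}\le\phi(\ell)\,\psi(b\wedge b')\le S^22^{-\lfloor\ell/N\rfloor}.
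\]
Markov's inequality finishes the proof.
\end{proof}

Lemma \ref{lem:forget} applies to every POMDP, but its rate degenerates as $\alpha\to0$. The next lemma is uniform. It compares the POMDP with a nearby one in which the nearly invisible directions are exactly invisible.

\begin{lemma}\label{lem:uniform}
There is a moderate $K_1$ such that every $S$-state POMDP satisfies $F(\ell,\rho/3)\le\exp(-\ell^{1/K_1})$ for all $\ell\ge R^{K_1}$, where $R=6/(p\eta\rho)$.
\end{lemma}

\begin{proof}
Let $x=\ell^{1/K_1}\ge R$, and let $Q$ be a large moderate constant. The intervals $(y^{-Q},y^{-1}]$ with $y=x^{Q^i}$, $0\le i\le S$, are disjoint. One of them therefore contains no singular value of $\Psi(M)$. Fix its $y$, and let $r$ be the number of singular values above $1/y$.

By Lemma \ref{lem:algebra}(b), $M$ has a $\zeta$-perturbation $M'$ with $\operatorname{rank}\Psi(M')\le r$, where $\zeta=2y^{-Q/K}$. If $r=S$ take $M'=M$. The map $\Psi$ has a moderate Lipschitz constant. So for large $Q$, the matrix $\Psi(M')$ has rank $r$ and its non-zero singular values are at least $1/(2y)$.

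The left kernel of $\Psi(M')$ consists of the vectors $z\equiv0$ in $M'$. Projecting onto its orthogonal complement shows that, in $M'$,
\[
\|z\|_*\le2y\sqrt{S|W_S|}\,\|\Phi_S(z)\| .
\]
Multiplication by the matrix of a letter does not increase $\|\cdot\|_*$. So $M'$ is revealing at depth $S$, and Lemma \ref{lem:forget} applies to it with some $N\le y^{k^c}$.

Put $n=N\lceil10Sy\rceil\le y^{k^c}$. This exponent does not depend on $Q$, so we can choose $Q$ to ensure $2(n+m)\zeta/p\le\rho/24$. From any initial distribution, $M$ and $M'$ then agree up to a factor $e^{\rho/24}$ on all words of length at most $n+m$. Their conditional profiles after $n$ letters differ by at most $\rho/12$. Therefore
\[
F^M(n,\rho/3)\le2F^{M'}(n,\rho/6)\le2S^2\sqrt{6/\rho}\;2^{-10Sy}\le e^{-y}\le e^{-x}.
\]
With $K_1=Q^Sk^c$, which is moderate, we have $n\le\ell$. The claim follows because $F$ is non-increasing.
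\end{proof}

\begin{lemma}\label{lem:count}
Let $\chi_t\in\{0,1\}$ be a function of $h_t$, and let $G_t=\E[\sum_{j\ge0}\gamma^j\chi_{t+j}|h_t]$. With probability at least $1-\delta$,
\[
\sum_tG_t\le3H\sum_t\chi_t+2H^2+2H^3\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Let $\bar G_t=\E[G_{t+1}|h_t]$, so that $G_t=\chi_t+\gamma\bar G_t\in[0,H]$. Put $\theta=1-1/(2H)$. For $x\in[0,H]$ we have $e^{-x/H^2}\le1-\theta x/H^2$. Hence $\exp(H^{-2}\sum_{t<n}(\theta\bar G_t-G_{t+1}))$ is a supermartingale. By Ville's inequality, with probability $1-\delta$ and for all $n$,
\[
\theta\sum_{t<n}\bar G_t\le\sum_{t=1}^nG_t+H^2\log\frac1\delta
\le\sum_t\chi_t+\gamma\sum_{t<n}\bar G_t+H+H^2\log\frac1\delta .
\]
Now use $\theta-\gamma=1/(2H)$ and $G_t\le\chi_t+\bar G_t$.
\end{proof}

\section{Table of Notation}

\begin{tabular}{ll}
$S$, $k$ & numbers of states and of parameters\\
$p$ & lower bound on the non-zero parameters\\
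$H$ & effective horizon $1/(1-\gamma)$\\
$m$, $\alpha$ & depth of a profile and revealing constant\\
$\eta$, $\rho$ & exploration rate and forecast accuracy\\
$z[w]$, $b^w$ & weight of the word $w$ from $z$, and belief after $w$ from $b$\\
$y_t$, $g_t$ & true profile at time $t$ and its forecast\\
$\beta$ & high-probability bound on the number of inaccurate forecasts\\
$F(\ell,\sigma)$ & weight of the words of length $\ell$ after which two predictions still differ by $\sigma$\\
$K$, $K_1$, $K_2$ & moderate constants of Lemmas \ref{lem:algebra}, \ref{lem:uniform} and \ref{lem:late}\\
$L$ & total number of mistakes
\end{tabular}

\end{document}
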